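# Optimal Excess Error Bounds for Convex Ranking on Arbitrary Comparison Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In ranking, preferences are often available only on the edges of a graph $G$ whose vertices are independent random instances. We determine what such a sample is worth when the loss is convex and Lipschitz. For every fixed graph with at least one edge, the minimax expected excess error for $L$-Lipschitz convex losses on a Hilbert ball of radius $B$ is $\Theta(LB/\sqrt{N(G)})$, where $N(G)$ is an explicit function of the signless Laplacian. The constants are absolute, with no dependence on the dimension and no logarithmic factor. The lower bound holds already for kernel ranking with the hinge loss. Earlier bounds are governed by the matching number $\nu(G)$, and $N(G)$ can be of order $\nu(G)^2$. We show that regularized empirical risk minimization, with any fixed edge weights, has worst-case excess error $\Omega(LB/\sqrt{\nu(G)})$. The optimal rate is attained by an accelerated gradient method that averages over subsamples at every step. This method takes exponential time.

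**Keywords:** ranking, comparison graphs, effective sample size, stochastic convex optimization, algorithmic stability

## 1. Introduction

Learning with a convex Lipschitz loss is well understood when the examples are independent. Regularized empirical risk minimization is stable (Bousquet and Elisseeff, 2002), and with $n$ examples it attains the optimal excess error, of order $1/\sqrt n$, in every dimension. It does so even where uniform convergence fails (Shalev-Shwartz et al., 2010).

In ranking, an example is a comparison between two instances, and comparisons that share an instance are dependent. The compared pairs form a graph. Agarwal and Niyogi (2009) applied stability to this setting and raised the question of its *effective sample size*: how many independent comparisons is a given graph worth? We answer this question, up to a constant factor, for convex Lipschitz losses on every graph.

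### 1.1 Previous Results

For a graph with $m$ vertices and edge set $E$, the bounds of Agarwal and Niyogi (2009) led them to suggest an effective sample size proportional to $|E|/m$. Arguments based on edge coloring give $|E|$ divided by the maximum degree (Janson, 2004; Usunier et al., 2006; London et al., 2013; see also Ke, 2026). For the complete graph, sharper stability bounds were obtained by Lei et al. (2020).

Wang et al. (2017) showed that nonnegative edge weights raise the effective sample size to the fractional matching number, which is within a factor $3/2$ of the matching number $\nu$. Wang et al. (2018) refined this approach under a low-noise condition.

For general convex Lipschitz losses, the best previous rate we know is $1/\sqrt\nu$. It is obtained by keeping only a maximum matching, whose edges are independent.

### 1.2 Our Results

We show that the minimax rate is $1/\sqrt{N(G)}$, where

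$$N(G)=\tfrac14\,\mathbf 1^\top Q(I+Q)^{-1}\mathbf 1$$

and $Q$ is the sum of the degree and adjacency matrices. For instance, choose $\lceil\sqrt m\rceil$ anchor instances and compare each with all other instances. The matching bound is of order $m^{-1/4}$. The true rate is $m^{-1/2}$, as it is when all pairs are compared.

The number $1/N(G)$ is the variance of the best linear estimate of one mean in a random effects model on $G$. Thus convex learning on a graph is no harder than estimating one number. The obstacle is that the best estimate may need *negative* edge weights. These destroy the convexity of the empirical objective, and with it the usual stability argument.

Our algorithm evaluates each edge only at points computed without its endpoints, and averages over subsamples at every step. The main lemma bounds the overfitting that results by two measures of the instability of the iterates. Averaging improves the potential of the optimization method by the same two quantities, so they cancel.

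Sections 2 and 3 define the problem and $N(G)$. Section 4 proves the upper bounds, and Section 5 gives the application to kernel ranking and the lower bounds. Section 6 compares the results with related work, and Section 7 lists open questions.

## 2. Ranking on a Comparison Graph

Throughout, $G=(V,E)$ is a fixed simple graph with $m$ vertices and at least one edge. If $G$ is random and independent of the data, the results apply conditionally on $G$. Let $\mathcal F$ be a separable Hilbert space and $\mathcal W=\{f\in\mathcal F:\|f\|\le B\}$.

**Definition 1 (Convex problem on a graph)** *The vertices carry instances $X_v$, and the edges carry variables $U_e$ uniform on $[0,1]$, all mutually independent. Each edge $e=\{i,j\}$ has a loss $\ell_e:\mathcal W\to\mathbb R$, determined measurably by $(X_i,X_j,U_e)$, such that:*

*(a) $\ell_e$ is convex and $L$-Lipschitz, and $\mathbf E|\ell_e(0)|<\infty$;*

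*(b) all the $\ell_e$ have the same distribution;*

*(c) for each vertex $v$, the conditional distribution of $\ell_e$ given $X_v$ is the same for all $e\ni v$.*

*An algorithm receives $G$, $L$, $B$ and the functions $\ell_e$, and returns $\hat f\in\mathcal W$. With $R_\ell(f)=\mathbf E\,\ell_e(f)$, its* excess error *is $R_\ell(\hat f)-\min_{\mathcal W}R_\ell$.*

In ranking, the $X_v$ have a common distribution. A preference $r_{ij}$ is drawn from a conditional distribution given $(X_i,X_j)$, and exchanging the two instances reverses its sign in distribution. For a ranking loss with $\ell(f,x,x',r)=\ell(f,x',x,-r)$, put $\ell_e(f)=\ell(f,X_i,X_j,r_{ij})$. Then (b) and (c) hold, and $R_\ell$ is the expected loss on a fresh pair.

This is the random preference model proposed at the end of Agarwal and Niyogi (2009). It includes their truth function model, in which $r_{ij}=\pi(X_i,X_j)$ for an antisymmetric function $\pi$. Conditions (b) and (c) also hold in bipartite ranking, where each side of a bipartite graph has its own instance distribution.

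## 3. Effective Sample Size of a Comparison Graph

For real edge weights $w$, write $a_v=\sum_{e\ni v}w_e$.

**Definition 2 (Effective sample size)** *Define $N=N(G)$ by*

$$\frac1N=\min\Big\{\sum_{e\in E}w_e^2+\sum_{v\in V}a_v^2\;:\;w\in\mathbb R^E,\ \sum_e w_e=1\Big\}.\tag{1}$$

**Lemma 3** *We have*

$$4N=\mathbf 1^\top Q(I+Q)^{-1}\mathbf 1=\min_{u\in\mathbb R^V}\Big\{\sum_v(1-u_v)^2+\sum_{\{i,j\}\in E}(u_i+u_j)^2\Big\},\tag{2}$$

*and $\nu/3\le N\le\min(3\nu^2,\,m/4)$.*

**Proof** Let $P$ be the unsigned vertex-edge incidence matrix, so that $Q=PP^\top$ and $P^\top\mathbf 1=2\cdot\mathbf 1$. Solving (1) gives $N=\mathbf 1^\top(I+P^\top P)^{-1}\mathbf 1$. The first equality in (2) follows from $P(I+P^\top P)^{-1}P^\top=Q(I+Q)^{-1}$. The second follows by substituting the minimizer $u=(I+Q)^{-1}\mathbf 1$.

Uniform weights on a maximum matching give $N\ge\nu/3$, and $u=0$ gives $N\le m/4$. The endpoints of a maximum matching form a vertex cover $C$. Taking $u=-1$ on $C$ and $u=1$ elsewhere gives $N\le|C|+\binom{|C|}2\le3\nu^2$. ∎

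**Example 1** If $G$ is regular of degree $k\ge1$, then $N=mk/(4k+2)$, which lies between $m/6$ and $m/4$. For the complete bipartite graph $K_{k,n}$, uniform weights are optimal by symmetry, and $N=kn/(k+n+1)$.

**Example 2** Let $G$ consist of all pairs meeting a set of $k$ anchors, where $2\le k\le m/2$. Then $\nu=k$. Give weight $-1/\binom k2$ to each pair of anchors and weight $2/(k(m-k))$ to every other edge. Every anchor has $a_v=0$, and (1) gives $1/N\le12/m+4/k^2$. With Lemma 3, this shows that $N=\Theta(\min(k^2,m))$. Deleting the edges between anchors reduces $N$ to less than $k$.

## 4. Excess Error Bounds for Convex Losses

Our main result is the following.

**Theorem 4** *There is a deterministic algorithm such that, for every convex problem on a graph $G$,*

$$\mathbf E\,R_\ell(\hat f)-\min_{\mathcal W}R_\ell\ \le\ \frac{1260\,LB}{\sqrt{N(G)}}.$$

Fix weights $w$ attaining (1), and put $T=\lfloor\sqrt N/126\rfloor$. If $T=0$, the output $\hat f=0$ satisfies the theorem. Assume from now on that $T\ge1$, and put $q=1/(3T)$.

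### 4.1 The Algorithm

For $\beta>0$, replace each loss by its Moreau envelope

$$\tilde\ell_e(f)=\min_{h\in\mathcal W}\big\{\ell_e(h)+\tfrac\beta2\|f-h\|^2\big\}.$$

Write $g_e=\nabla\tilde\ell_e$ and $F=\mathbf E\,\tilde\ell_e$. The envelope is convex on $\mathcal F$ and has a $\beta$-Lipschitz gradient. It therefore satisfies (see Bauschke and Combettes, 2011)

$$\tilde\ell_e(f)\ge\tilde\ell_e(h)+\langle g_e(h),f-h\rangle+\frac1{2\beta}\|g_e(f)-g_e(h)\|^2.\tag{3}$$

For $f\in\mathcal W$, the Lipschitz condition gives

$$\ell_e(f)-\frac{L^2}{2\beta}\le\tilde\ell_e(f)\le\ell_e(f),\qquad\|g_e(f)\|\le L.\tag{4}$$

For the last inequality, note that the minimizing $h$ satisfies $g_e(f)=\beta(f-h)$ and $\beta\|f-h\|^2\le\ell_e(f)-\ell_e(h)$.

A *table* assigns to each set $S\subseteq V$ a point of $\mathcal W$ computed from the losses on edges inside $S$. The algorithm runs in *phases*. A phase has an initial table $y_0=z_0$, a radius $D>0$, a start time $t_0$ and a length $n$, with $T\le t_0<t_0+n\le2T$. Its parameters are

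$$\beta=\frac{Ln}{4D},\qquad\alpha_s=\frac s{8\beta},\qquad A_s=\sum_{k\le s}\alpha_k,\qquad\theta_s=\frac{\alpha_s}{A_s}=\frac2{s+1}.$$

For $s=1,\dots,n$, let $t=t_0+s-1$. Given $S^+\subseteq V$, let $\operatorname{Avg}_S$ denote expectation over the set $S$ obtained by deleting each vertex of $S^+$ independently with probability $1/(t+1)$. Compute the tables

$$\begin{aligned}
f_s(S)&=(1-\theta_s)\,y_{s-1}(S)+\theta_s\,z_{s-1}(S),\\
z_s(S^+)&=\Pi_{\mathcal W}\Big(\operatorname{Avg}_S\Big[z_{s-1}(S)-\frac{\alpha_s}{q^2}\sum_{e\subseteq S^+\setminus S}w_e\,g_e(f_s(S))\Big]\Big),\\
y_s(S^+)&=(1-\theta_s)\operatorname{Avg}_S[y_{s-1}(S)]+\theta_s\,z_s(S^+),
\end{aligned}$$

where $\Pi_{\mathcal W}$ is projection onto $\mathcal W$. The phase returns the table $y_n$.

### 4.2 Overfitting and Instability

For the analysis, give the vertices arrival times $\tau_v$, uniform on $\{1,\dots,3T\}$ and independent of each other and of the data. Let $S_t=\{v:\tau_v\le t\}$.

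It is convenient to place all the randomness of the data on the vertices. Represent $U_{\{i,j\}}$ as $U_{ij}+U_{ji}$ modulo 1, with independent uniform summands, and put $\zeta_v=(X_v,(U_{vj})_j)$. The $\zeta_v$ are independent, and $\ell_{\{i,j\}}$ is a function of $(\zeta_i,\zeta_j)$. By condition (c), for each fixed $f$ the vector

$$g_i(f)=\mathbf E[g_e(f)\mid\zeta_i]$$

is the same for all $e\ni i$.

Fix a time $t$ with $T\le t<2T$. Let $\omega_v=\zeta_v$ if $\tau_v\le t$, and let $\omega_v$ be an erasure symbol $*$ otherwise. Define $\omega_v^+$ in the same way at time $t+1$.

A table evaluated at $S_t$ is a function of $\omega=(\omega_v)_v$. The variable $\omega^+$ does not reveal which vertices arrived last. Consequently, for $S^+=S_{t+1}$, the operation $\operatorname{Avg}_S$ is conditional expectation given $\omega^+$. The gradient estimate inside this average is

$$\hat g(f)=q^{-2}\sum_{e\subseteq S_{t+1}\setminus S_t}w_e\,g_e(f).$$

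Write $\|Y\|_2=(\mathbf E\|Y\|^2)^{1/2}$, and let $g'$ be a copy of $g_e$ independent of everything else.

**Lemma 5** *Let $f$ be a function of $\omega$ and $y^+$ a function of $\omega^+$, both with values in $\mathcal W$. Let $Y_0$ be a function of $\omega$ and $Y$ a function of $\omega^+$, both square integrable with values in $\mathcal F$. Put*

$$\Delta=\|Y-Y_0\|_2,\qquad J=\mathbf E\|g'(f)-g'(y^+)\|^2.$$

*Then*

$$\big|\mathbf E\langle\hat g(f)-\nabla F(f),\,Y\rangle\big|\le\frac{L}{63T}\|Y\|_2+\Delta\sqrt{J+\frac{L^2}{27T}}.$$

Both $\Delta$ and $J$ measure a change caused by deleting a random part of the sample, the first in an iterate and the second in the gradient of a test loss. The variance of $\hat g$ itself can be of order $L^2$. The lemma says that, against a function that does not know the arrival order, it acts like a variance of order $J+L^2/T$. The proof is in Appendix A.

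### 4.3 Analysis of the Algorithm

Let $f^*$ minimize $R_\ell$ on $\mathcal W$.

**Lemma 6** *If $\|y_0(S_{t_0})-f^*\|_2\le D$, then*

$$\mathbf E\,R_\ell\big(y_n(S_{t_0+n})\big)-R_\ell(f^*)\le\frac{5LD}n.$$

**Proof** Put

$$e_s=\mathbf E F(y_s(S_{t_0+s}))-F(f^*),\qquad d_s=\|z_s(S_{t_0+s})-f^*\|_2.$$

Fix a step $s$, and drop the subscript from $\alpha_s$ and $\theta_s$. Write $y,z,f$ for $y_{s-1},z_{s-1},f_s$ evaluated at $S_t$, and $y^+,z^+$ for $y_s,z_s$ evaluated at $S_{t+1}$. Let $\Delta=\|z^+-z\|_2$, and let $J$ be as in Lemma 5.

The point $y'=(1-\theta)y+\theta z^+$ satisfies $\mathbf E[y'\mid\omega^+]=y^+$ and $y'-f=\theta(z^+-z)$. By (3) and the bound $\|\nabla F(y^+)-\nabla F(f)\|_2\le\sqrt J$,

$$\begin{aligned}
\mathbf EF(y^+)&\le\mathbf EF(f)+\mathbf E\langle\nabla F(y^+),y'-f\rangle-\frac J{2\beta}\\
&\le\mathbf EF(f)+\mathbf E\langle\nabla F(f),y'-f\rangle+\theta\Delta\sqrt J-\frac J{2\beta}\\
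&\le\mathbf EF(f)+\mathbf E\langle\nabla F(f),y'-f\rangle+\beta\theta^2\Delta^2-\frac J{4\beta}.
\end{aligned}$$

Convexity gives

$$F(f)+\langle\nabla F(f),y'-f\rangle\le(1-\theta)F(y)+\theta F(f^*)+\theta\langle\nabla F(f),z^+-f^*\rangle.$$

Combine these inequalities, multiply by $A_s$, and use $\beta\alpha^2/A_s\le1/4$:

$$A_se_s\le A_{s-1}e_{s-1}+\alpha\,\mathbf E\langle\nabla F(f),z^+-f^*\rangle+\frac{\Delta^2}4-\alpha^2J.\tag{5}$$

Since $z^+$ is the projection of $\mathbf E[z-\alpha\hat g(f)\mid\omega^+]$,

$$\alpha\,\mathbf E\langle\hat g(f),z^+-f^*\rangle\le\mathbf E\langle z-z^+,z^+-f^*\rangle=\tfrac12\big(d_{s-1}^2-d_s^2-\Delta^2\big).\tag{6}$$

Lemma 5, with $Y=z^+-f^*$ and $Y_0=z-f^*$, gives

$$\alpha\,\mathbf E\langle\nabla F(f)-\hat g(f),z^+-f^*\rangle\le\frac{\alpha Ld_s}{63T}+\frac{\Delta^2}4+\alpha^2J+\frac{\alpha^2L^2}{27T}.\tag{7}$$

When (5), (6) and (7) are added, the terms in $\Delta$ and $J$ cancel. Let $\bar d=\max_{1\le s\le n}d_s$. Summing over the steps, with $A_0=0$ and $\alpha_s\le D/(2L)$, we obtain

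$$A_se_s+\frac{d_s^2}2\le\frac{D^2}2+\frac{A_sL}T\Big(\frac{\bar d}{63}+\frac D{54}\Big)\qquad(1\le s\le n).\tag{8}$$

By (4) and the choice of $f^*$, we have $e_s\ge-L^2/(2\beta)=-2LD/n$. Also $n\le T$, and

$$A_s\le A_n=\frac{(n+1)D}{4L}\le\frac{nD}{2L}.$$

Hence (8) implies $\bar d^{\,2}\le3D^2+D\bar d/63+D^2/54$, so $\bar d\le2D$. Taking $s=n$ in (8) now gives $e_n\le3LD/n$. By (4), replacing $F$ with $R_\ell$ adds at most $2LD/n$. ∎

**Proof** *(of Theorem 4)* Run one phase with $y_0=0$, $D=B$ and $t_0=n=T$. Return

$$\hat f=\sum_{S\subseteq V}(2/3)^{|S|}(1/3)^{m-|S|}\,y_T(S),$$

which is the average of $y_T(S_{2T})$ over the arrival times. By convexity and Lemma 6, its expected excess error is at most $5LB/T$. Finally, $T\ge\sqrt N/252$. ∎

Restarting the method gives a fast rate for the regularized error $R_\ell^\lambda(f)=R_\ell(f)+\lambda\|f\|^2$.

**Theorem 7** *Suppose the conditions of Definition 1 hold with $\mathcal F$ in place of $\mathcal W$, and let $\lambda>0$. There is a deterministic algorithm such that, for an absolute constant $C$,*

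$$\mathbf E\,R_\ell^\lambda(\hat f)-\min_{\mathcal F}R_\ell^\lambda\le\frac{CL^2}{\lambda N(G)}.$$

**Proof** The minimizer $f^*$ lies in the ball of radius $L/(2\lambda)$. On this ball the losses $\ell_e+\lambda\|\cdot\|^2$ are $2L$-Lipschitz. If $T=0$, return 0, whose excess error is at most $L^2/(4\lambda)$.

Otherwise run consecutive phases $k=0,1,\dots$ on these losses, with lengths $2^k$ and radii $D_k=40L/(\lambda2^k)$. The first starts from the zero table at time $T$. Each later phase starts from the output of the preceding one.

The hypothesis of Lemma 6 holds in phase 0. If it holds in phase $k$, the expected excess error after that phase is at most $10LD_k/2^k=\lambda D_{k+1}^2$. Since $\lambda\|f-f^*\|^2\le R_\ell^\lambda(f)-R_\ell^\lambda(f^*)$, it then holds in phase $k+1$.

The last phase that ends by time $2T$ has length at least $T/4$. Averaging its output over the arrival times gives expected excess error at most $6400L^2/(\lambda T^2)$. ∎

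## 5. Kernel-Based Ranking

### 5.1 Upper Bounds

Let $\mathcal F$ be a separable reproducing kernel Hilbert space whose kernel satisfies $K(x,x)\le\kappa^2$. The hinge ranking loss

$$\ell_{\rm h}(f,x,x',r)=\big(|r|-\operatorname{sgn}(r)(f(x)-f(x'))\big)_+$$

is convex and $2\kappa$-Lipschitz in $f$. Its expectation bounds the ranking error

$$R(f)=\mathbf E\Big[|r|\Big(\mathbf I_{\{r(f(X)-f(X'))<0\}}+\tfrac12\mathbf I_{\{f(X)=f(X')\}}\Big)\Big].$$

Theorem 4 therefore gives the following.

**Corollary 8** *In the random preference model on a graph $G$, there is an algorithm with*

$$\mathbf E\,R(\hat f)\le\mathbf E\,R_{\ell_{\rm h}}(\hat f)\le\min_{\|f\|\le B}R_{\ell_{\rm h}}(f)+\frac{2520\,\kappa B}{\sqrt{N(G)}}.$$

When $|r|\le M$, Theorem 4 also applies to the least squares ranking loss, with $L=4\kappa(M+2\kappa B)$.

### 5.2 Lower Bounds

The following bounds apply even to randomized algorithms that observe the instances and know their distribution.

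**Theorem 9** *Fix a graph $G$.*

*(i) For all $\kappa,B>0$, there are a finite instance space, with the uniform distribution, and a kernel with $K(x,x)=\kappa^2$ such that the following holds. For every algorithm with output in $\mathcal W$, some truth function with values in $\{0,\pm2\kappa B\}$ gives*

$$\mathbf E\,R_{\ell_{\rm h}}(\hat f)-\min_{\mathcal W}R_{\ell_{\rm h}}\ge\frac{\kappa B}{60\sqrt{N(G)}}.$$

*(ii) In the setting of Theorem 7, every algorithm has expected excess regularized error at least $L^2/(7200\,\lambda N(G))$ on some problem.*

The proof, in Appendix B, uses the minimizer in (2) to hide a small change in the mean preference. Thus Theorems 4 and 7 are optimal up to absolute constants on every graph.

## 6. Comparisons With Related Work

### 6.1 Comparison with Agarwal and Niyogi (2009)

Agarwal and Niyogi bound the gap between the expected and empirical errors of a stable algorithm, whereas we study the smallest attainable excess error. Example 1 agrees in order with their effective sample sizes for complete and complete bipartite graphs. The ratio $|E|/m$ does not describe other graphs. It is $1/2$ for a perfect matching and of order $\sqrt m$ for the graph with $\lceil\sqrt m\rceil$ anchors, although both have $N=\Theta(m)$.

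### 6.2 Comparison with Weighted Empirical Risk Minimization

One might hope to attain Theorem 4 by putting the weights from (1) into the usual regularized objective. No fixed weighting improves the order of the matching bound.

**Theorem 10** *Fix a graph $G$, real weights with $\sum_ew_e=1$, and $\lambda\ge0$. There is a convex problem with $L=B=1$ on which any algorithm minimizing $\sum_ew_e\ell_e(f)+\lambda\|f\|^2$ over $\mathcal W$ has expected excess error at least $1/(200\sqrt\nu)$.*

The proof is in Appendix C, and rescaling gives the statement for all $L$ and $B$. The theorem concerns general convex losses. We do not claim it for the hinge ranking loss alone.

### 6.3 Comparison with Estimation and Optimization Methods

Problem (1) is generalized least squares (Aitken, 1936) for a mean observed with independent vertex and edge effects. Such variance calculations are classical for incomplete U-statistics (Blom, 1976). Ordinary graph Laplacians govern a different problem, that of estimating the scores of a fixed set of items (Shah et al., 2016; Hendrickx et al., 2019).

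Without averaging, our iteration is the accelerated stochastic method of Lan (2012), combined with smoothing in the manner of Nesterov (2005). Woodworth et al. (2018) use this combination with Moreau envelopes and independent batches. Here a single arrival order uses only the edges whose endpoints arrive together. Averaging brings in the remaining edges.

Averaging over subsamples is known to make an algorithm stable (Breiman, 1996; Soloff et al., 2024), while accelerated gradient descent can be exponentially unstable (Attia and Koren, 2021). The new ingredients here are the averaging at every step, Lemma 5, and the cancellation in (5)–(7). Together they remove the need for any prior bound on stability.

## 7. Discussion

For convex Lipschitz losses in Hilbert space, a comparison graph is worth $\Theta(N(G))$ independent comparisons in the minimax sense. This number can be computed from one linear system before any preferences are collected.

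Three questions remain open. First, our tables have $2^m$ entries, and we do not know whether the same rate is attainable in polynomial time. Second, our bounds are in expectation, and we have not determined the optimal dependence on the confidence level.

Third, the proof uses a feature of pairs. The vertices can be divided into about $\sqrt N$ batches with bounded gradient variance, and this is the number of steps that acceleration needs. For comparisons of three or more instances there may be fewer such batches. We do not know whether convex learning is then still as easy as estimating a mean.

## Appendix A. Proof of Lemma 5

Let $p=tq$ and $p^+=p+q$. Both lie in $[1/3,2/3]$. Define

$$\phi_v=\frac{\mathbf I_{\{\tau_v=t+1\}}}q,\qquad\psi_v=\frac{\mathbf I_{\{\tau_v>t\}}}{1-p}=\mathbf E[\phi_v\mid\omega].$$

Both variables have mean 1. Moreover $\mathbf E\phi_v^2=1/q$ and $\operatorname{Var}\psi_v\le2$.

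With all gradients evaluated at $f$, we have $\hat g-\nabla F=\Xi_0+\Xi_1+\Xi_2$, where

$$\begin{aligned}
\Xi_0&=\Big(\sum_{\{i,j\}\in E}w_{ij}\psi_i\psi_j-1\Big)\nabla F,\\
\Xi_1&=\sum_ib_i\,(\phi_ig_i-\psi_i\nabla F),\qquad b_i=\sum_{j:\{i,j\}\in E}w_{ij}\psi_j,\\
\Xi_2&=\sum_ew_e\,\xi_e,
\end{aligned}$$

and, for $e=\{i,j\}$,

$$\xi_e=\phi_i\phi_j\,g_e-\phi_i\psi_j\,g_i-\psi_i\phi_j\,g_j+\psi_i\psi_j\nabla F.$$

Isolated vertices are omitted from $\Xi_1$.

**Step 1: the terms $\Xi_0$ and $\Xi_1$.** The scalar factor in $\Xi_0$ equals

$$\sum_ia_i(\psi_i-1)+\sum_{\{i,j\}\in E}w_{ij}(\psi_i-1)(\psi_j-1).$$

Its terms are orthogonal, so its second moment is at most $2\sum a_i^2+4\sum w_e^2\le4/N$. Hence

$$|\mathbf E\langle\Xi_0,Y\rangle|\le\frac{2L}{\sqrt N}\|Y\|_2.\tag{9}$$

Given $\omega$, the point $f$ and the numbers $b_i$ are fixed, and the summands of $\Xi_1$ are independent and centered. Since $b_i$ is independent of $\phi_i$,

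$$\|\Xi_1\|_2^2\le\frac{L^2}q\sum_i\mathbf Eb_i^2\le\frac{L^2}q\Big(\sum_ia_i^2+4\sum_ew_e^2\Big)\le\frac{4L^2}{qN}.$$

As $Y_0$ is a function of $\omega$,

$$|\mathbf E\langle\Xi_1,Y\rangle|=|\mathbf E\langle\Xi_1,Y-Y_0\rangle|\le\frac{2L\Delta}{\sqrt{qN}}.\tag{10}$$

**Step 2: the effect of erasure.** We use the decomposition of Hoeffding (1948) and Efron and Stein (1981). A square integrable Hilbert-valued function $Y$ of independent coordinates is an orthogonal sum $\sum_IY_I$, where $Y_I$ has *type $I$*: it depends only on the coordinates in $I$ and has mean zero in each of them. The following calculation is standard in the study of noise operators (see Mossel, 2010).

Put $\rho=1-q$. The variable $\omega_v$ is obtained from $\omega_v^+$ by replacing it with $*$ with probability $\delta=1/(t+1)\ge q$. For a function $\gamma$ of one coordinate,

$$\operatorname{Var}\mathbf E[\gamma(\omega_v)\mid\omega_v^+]=(1-\delta)^2\operatorname{Var}\gamma(\omega_v^+)\le\rho\operatorname{Var}\gamma(\omega_v).$$

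The inequality holds because conditioning on the erasure coin gives $\operatorname{Var}\gamma(\omega_v)\ge(1-\delta)\operatorname{Var}\gamma(\omega_v^+)$.

The pairs $(\omega_v,\omega_v^+)$ are independent across vertices. Thus $\mathbf E[\,\cdot\mid\omega^+]$ maps a function of $\omega$ of type $I$ to a function of $\omega^+$ of type $I$, and multiplies its squared norm by at most $\rho^{|I|}$. The same holds in the other direction for the adjoint $\mathbf E[\,\cdot\mid\omega]$.

Let $c_r=1-\rho^r$. By Pythagoras,

$$\sum_Ic_{|I|}\|Y_I\|_2^2\le\|Y-\mathbf E[Y\mid\omega]\|_2^2\le\Delta^2.\tag{11}$$

Likewise, for Hilbert-valued functions $\Gamma$ of $\omega$ and $\Gamma^+$ of $\omega^+$,

$$\sum_Ic_{|I|}\|\Gamma_I\|_2^2\le\|\Gamma-\Gamma^+\|_2^2.\tag{12}$$

**Step 3: one edge.** Fix $e=\{i,j\}$. Let $f^e$ and $y^e$ be $f$ and $y^+$ with coordinates $i$ and $j$ set to $*$. Since $\xi_e$ vanishes unless $\omega_i=\omega_j=*$, we may evaluate its gradients at $f^e$.

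Let $\mathcal K_e=L^2(\zeta_i,\zeta_j;\mathcal F)$. Regard $\Gamma^e=g_e(f^e)$ as a $\mathcal K_e$-valued function of $(\omega_v)_{v\notin e}$, with components $\Gamma^e_I$ for $I\subseteq V\setminus e$.

The event $\{\tau_i,\tau_j>t+1\}$ has probability at least $1/9$ and is independent of the other coordinates. On this event $f=f^e$ and $y^+=y^e$. Therefore $\|\Gamma^e-g_e(y^e)\|_2^2\le9J$. By (4) and (12),

$$\|\Gamma^e_\emptyset\|_2^2\le L^2,\qquad\sum_Ic_{|I|}\|\Gamma_I^e\|_2^2\le9J.\tag{13}$$

Put $\bar\phi_v=\mathbf E[\phi_v\mid\omega_v^+]=\mathbf I_{\{\tau_v\le t+1\}}/p^+$ and $\bar\psi_v=\mathbf E[\psi_v\mid\omega_v^+]$. Each is a function of $\tau_v$, with mean 1 and second moment at most 3. For $\gamma\in\mathcal K_e$, define

$$\Lambda\gamma=\bar\phi_i\bar\phi_j\,\gamma-\bar\phi_i\bar\psi_j\,\mathbf E[\gamma\mid\zeta_i]-\bar\psi_i\bar\phi_j\,\mathbf E[\gamma\mid\zeta_j]+\bar\psi_i\bar\psi_j\,\mathbf E\gamma.$$

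This is a function of $(\omega_i^+,\omega_j^+)$ with mean zero in each argument. Each of its four terms has norm at most $3\|\gamma\|$, so the linear map $\Lambda$ has norm at most 12.

By independence across vertices,

$$\mathbf E[\xi_e\mid\omega^+]=\sum_{I\subseteq V\setminus e}Z_{e,I},\qquad Z_{e,I}=\Lambda\,\mathbf E\big[\Gamma^e_I\mid(\omega_v^+)_{v\notin e}\big].$$

By Step 2, $Z_{e,I}$ has type $I\cup e$, and $\|Z_{e,I}\|_2^2\le144\,\rho^{|I|}\|\Gamma_I^e\|_2^2$.

**Step 4: summing over edges.** Orthogonality gives

$$\mathbf E\langle\Xi_2,Y\rangle=\sum_e\sum_{I\subseteq V\setminus e}w_e\,\mathbf E\langle Z_{e,I},Y_{I\cup e}\rangle.$$

A set of $r+2$ vertices contains at most $\binom{r+2}2$ edges. Hence (11) implies

$$\sum_{e,I}\frac{c_{|I|+2}}{\binom{|I|+2}2}\,\|Y_{I\cup e}\|_2^2\le\Delta^2.$$

The Cauchy–Schwarz inequality now yields

$$|\mathbf E\langle\Xi_2,Y\rangle|^2\le144\,\Delta^2\sum_ew_e^2\sum_I\eta_{|I|}\|\Gamma^e_I\|_2^2,\qquad\eta_r=\binom{r+2}2\frac{\rho^r}{c_{r+2}}.$$

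We have $\eta_0=1/c_2\le1/q$. By the arithmetic-geometric mean inequality,

$$c_k=q(1+\rho+\dots+\rho^{k-1})\ge qk\rho^{(k-1)/2}.$$

For $r\ge1$, applying this with $k=r+2$ and then with $k=r$ gives

$$\eta_r\le\frac{(r+1)\rho^{(r-1)/2}}{2q}\le\frac{r\rho^{(r-1)/2}}q\le\frac{c_r}{q^2}.$$

Together with (13) and $\sum w_e^2\le1/N$, this shows that

$$|\mathbf E\langle\Xi_2,Y\rangle|\le12\,\Delta\sqrt{\frac{L^2/q+9J/q^2}N}.\tag{14}$$

Add (9), (10) and (14), and substitute $1/q=3T$. The total is at most

$$\frac{2L}{\sqrt N}\|Y\|_2+14\,\Delta\sqrt{\frac{3TL^2+81T^2J}N}.$$

The lemma follows from $\sqrt N\ge126T$. ∎

## Appendix B. Proof of Theorem 9

We use Le Cam's two-point method (see Tsybakov, 2009). Let $\varepsilon=1/(30\sqrt N)$. Since $N\ge1/3$, we have $\varepsilon<0.06$.

Let $W_v$ be independent with density $\varphi(a)=6(1-4|a|)^2$ on $[-1/4,1/4]$. For $\mu=\pm\varepsilon$, let $P_\mu$ be the law of signs $(\sigma_e)_{e\in E}$ that are independent given $W$, with conditional means $\mu+W_i+W_j$.

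Let $H$ denote the $L^2$ distance between square roots of densities. It bounds total variation and does not increase under a common randomization. Its square is subadditive over products and is at most the $\chi^2$ divergence.

Let $u$ attain (2), and define a third law $P'$ using the conditional means

$$\varepsilon+\big(W_i-\varepsilon(1-u_i)\big)+\big(W_j-\varepsilon(1-u_j)\big)=-\varepsilon+W_i+W_j+\varepsilon(u_i+u_j).$$

Since $|u_i+u_j|\le2\sqrt N$, the conditional means in all three laws lie in $[-3/4,3/4]$.

The left side describes $P'$ as $P_\varepsilon$ with shifted vertex effects. As $\int((\sqrt\varphi)')^2=48$,

$$H^2(P_\varepsilon,P')\le48\,\varepsilon^2\sum_v(1-u_v)^2.$$

The right side describes $P'$ as $P_{-\varepsilon}$ with shifted edge means. The $\chi^2$ bound, applied given $W$, yields

$$H^2(P',P_{-\varepsilon})\le\tfrac{16}7\,\varepsilon^2\sum_{\{i,j\}\in E}(u_i+u_j)^2.$$

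By the triangle inequality, Cauchy–Schwarz and (2),

$$\operatorname{TV}(P_\varepsilon,P_{-\varepsilon})\le\varepsilon\sqrt{(48+16/7)\,4N}<0.48.\tag{15}$$

*Part (i).* By scaling, assume $\kappa=B=1$. Take the instance space $\{\pm1\}\times\{1,\dots,n\}$ and the kernel $K((s,k),(s',k'))=ss'$. The unit ball consists of the functions $f_\theta(s,k)=\theta s$ with $|\theta|\le1$.

For a symmetric $n\times n$ matrix $\Sigma$ with zero diagonal and signs elsewhere, define

$$\pi\big((s,k),(s',k')\big)=(s-s')\,\Sigma_{kk'}.$$

The hinge loss is $2-2\theta\Sigma_{kk'}$ when $\pi\ne0$, and is zero otherwise. The excess error of $f_\theta$ is therefore $|\bar\Sigma|-\theta\bar\Sigma$, where $\bar\Sigma$ is the average entry of $\Sigma$.

Choose $\mu=\pm\varepsilon$ uniformly, and draw $W_1,\dots,W_n$ independently from $\varphi$. Given these, draw the entries above the diagonal independently with means $\mu+W_k+W_{k'}$. As $n\to\infty$, we have $\mathbf E(\bar\Sigma-\mu)^2\to0$, and the $m$ sampled indices are distinct with probability tending to 1.

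Given $\mu$ and instances with distinct indices, the entries on the edges of $G$ have law $P_\mu$, and they determine the observed preferences. Uniformly over algorithms, the expected excess error is thus at least

$$\varepsilon\big(1-\operatorname{TV}(P_\varepsilon,P_{-\varepsilon})\big)-o(1).$$

By (15), this exceeds $\varepsilon/2$ for large $n$. Some fixed $\Sigma$ attains at least this average.

*Part (ii).* Use the same matrices with the loss $-L\theta\Sigma_{kk'}$, for $\theta\in\mathbb R$. The excess regularized error is $\lambda(\theta-L\bar\Sigma/(2\lambda))^2$. We may assume $|\theta|\le L/(2\lambda)$, since clipping does not increase it.

Let $b=L\varepsilon/(2\lambda)$. Since $\tfrac12(\theta-b)^2+\tfrac12(\theta+b)^2\ge b^2$, the expected excess error is at least

$$\lambda b^2\big(1-\operatorname{TV}(P_\varepsilon,P_{-\varepsilon})\big)-o(1).$$

For large $n$, this exceeds $\lambda b^2/2=L^2/(7200\lambda N)$. ∎

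## Appendix C. Proof of Theorem 10

Let $b=\sum_e\max(-w_e,0)$ be the total negative weight. There are three cases.

(i) *$\lambda>1/8$.* Take $\ell_e(\theta)=-\theta/8$ on $[-1,1]$. The minimizer is $1/(16\lambda)<1/2$, so the excess error is at least $1/16$.

(ii) *$\lambda\le1/8$ and $b\ge1/4$.* We adapt the random-coordinate example of Shalev-Shwartz et al. (2010). On the space of square summable sequences, let $\ell_e(f)=\sup_k\chi_{e,k}|f_k|$, where the $\chi_{e,k}$ are independent fair bits.

Almost surely, some coordinate $k$ has $\chi_{e,k}=1$ exactly on the edges of negative weight. The objective at the corresponding unit vector is $-b+\lambda\le-b/2$. At any $f$, the objective is at least $-b\|f\|_\infty$. Every minimizer therefore has $\|f\|_\infty\ge1/2$, and hence $R_\ell(f)\ge1/4$, while $R_\ell(0)=0$.

(iii) *$b<1/4$.* Let $C$ be a vertex cover of size at most $2\nu$. Then

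$$\sum_{v\in C}a_v=\sum_ew_e\,|e\cap C|\ge(1+b)-2b>\tfrac34,$$

so $s^2:=\sum_va_v^2\ge9/(32\nu)$. Let the $X_v$ be independent uniform signs, and put $\varepsilon=1/(16\sqrt\nu)<s/8$. On $[-1,1]$, take

$$\ell_{\{i,j\}}(\theta)=-\theta\big(\varepsilon+(X_i+X_j)/4\big).$$

The variable $Z=\sum_va_vX_v$ is symmetric, with $\mathbf EZ^2=s^2$ and $\mathbf EZ^4\le3s^4$. The Paley–Zygmund inequality gives $\mathbf P(Z\le-s/2)\ge3/32$. On this event $\varepsilon+Z/4<0$, so the minimizer is negative and its excess error is at least $\varepsilon$. The expected excess error is therefore at least $3/(512\sqrt\nu)$.

In each case the bound is at least $1/(200\sqrt\nu)$. ∎

## References

S. Agarwal and P. Niyogi. Generalization bounds for ranking algorithms via algorithmic stability. *Journal of Machine Learning Research*, 10:441–474, 2009.

A. C. Aitken. On least squares and linear combination of observations. *Proceedings of the Royal Society of Edinburgh*, 55, 1936.

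A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. In *NeurIPS*, 2021.

H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.

G. Blom. Some properties of incomplete U-statistics. *Biometrika*, 63, 1976.

O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

L. Breiman. Bagging predictors. *Machine Learning*, 24, 1996.

B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9, 1981.

J. M. Hendrickx, A. Olshevsky, and V. Saligrama. Graph resistance and learning from pairwise comparisons. In *ICML*, 2019.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 1948.

S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures and Algorithms*, 24, 2004.

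Z. T. Ke. Concentration inequalities for incomplete U-statistics over arbitrary sampling graphs. arXiv:2607.17048, 2026.

G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 133, 2012.

Y. Lei, A. Ledent, and M. Kloft. Sharper generalization bounds for pairwise learning. In *NeurIPS*, 2020.

B. London, B. Huang, and L. Getoor. Graph-based generalization bounds for learning binary relations. arXiv:1302.5348, 2013.

E. Mossel. Gaussian bounds for noise correlation of functions. *Geometric and Functional Analysis*, 19, 2010.

Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103, 2005.

N. B. Shah, S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran, and M. J. Wainwright. Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence. *Journal of Machine Learning Research*, 17, 2016.

S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11, 2010.

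J. A. Soloff, R. F. Barber, and R. Willett. Bagging provides assumption-free stability. *Journal of Machine Learning Research*, 25, 2024.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

N. Usunier, M.-R. Amini, and P. Gallinari. Generalization error bounds for classifiers trained with interdependent data. In *Advances in Neural Information Processing Systems 18*, 2006.

Y. Wang, Z.-C. Guo, and J. Ramon. Learning from networked examples. In *ALT*, 2017. arXiv:1405.2600.

Y. Wang, Y. Wang, X. Liu, and J. Pu. On the ERM principle with networked data. In *AAAI*, 2018. arXiv:1711.04297.

B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. In *NeurIPS*, 2018.
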